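# Optimal Reliability of Cluster Stability from a Single Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster stability chooses the number of clusters by comparing the clusterings of different subsamples. For $k$-means, the known bounds on the probability of a wrong choice stay positive however large the sample becomes, and they are small only when the competing models differ greatly in stability. We show that this error floor disappears when the same estimator is averaged over random splits of the same sample, and we determine the rate that replaces it. With $n$ points, subsamples of size $m$ and $T$ rounds of splitting, the error probability is $\exp(-\Theta(\frac nm\min\{T,\sqrt m\}))$. The upper bound holds in every dimension and for an arbitrarily small gap between the models, and it allows competitors with non-unique or degenerate optima. Under a mild condition on cluster boundaries, no procedure can improve on the exponent $n/\sqrt m$. In the three-Gaussian setting of Shamir and Tishby, their bound $\exp(-\Omega(\mu^2))+\exp(-\Omega(\sqrt m))$ becomes $\exp(-\Theta(\sqrt m))$, with no additional data.

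## 1 Introduction

A common way to choose the number of clusters is to cluster several random subsets of the data, and to prefer the number for which the results agree best [11][20]. The theory of this method is delicate. If the objective has a unique optimum, the disagreement tends to zero whether or not the model fits the data [2][3]. On large samples, the method must therefore compare quantities which are all close to zero.

Shamir and Tishby [16] showed that the comparison can still be informative. They studied three Gaussians on the line at spacing $\mu$, and estimated the stability of each model from one split of $4m$ points. Their main theorem (Thm. 3 there) states that $k=3$ beats $k=2$ and $k=4$, except with probability $\exp(-\Omega(\mu^2))+\exp(-\Omega(\sqrt m))$. They later found the limit law of the rescaled instability for general distributions with a unique non-degenerate optimum [17], and for other algorithms [18]. The resulting error bound is $O((\log R)/R)+o(1)$, where $R$ is the ratio of the limiting instabilities. None of these bounds tends to zero for a fixed distribution, and none is useful when $R$ is near 1.

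Averaging over a growing number of independent samples is known to give a consistent estimate [17][20], but then each clustering uses a vanishing fraction of the data. In practice, a single sample is split many times [7][11][21]. Wang [21] proves selection consistency for such a scheme, under high-level assumptions on how the instabilities of the candidates separate, and without an error rate. The average over all splits is a U-statistic, but the general deviation bounds for these [9][13] need $n/m\to\infty$ to give a vanishing error.

In this paper we determine the reliability of repeated splitting for $k$-means. We prove that the probability of missing the most stable model is
$$\exp\Big(-\Theta\Big(\frac nm\min\{T,\sqrt m\}\Big)\Big),$$
uniformly over the number of rounds $T$ and over sample sizes down to $n=4m$. The case $n=4m$, $T=1$ is the estimator of [16], so its error floor is real. Reshuffling the same points removes the floor. After about $\sqrt m$ rounds, the order of the exponent is the best that any procedure can attain. Unlike the analyses in [17][18], our upper bound asks for uniqueness and non-degeneracy only of the winning model.

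The scale $n/\sqrt m$ has a simple source. Cluster boundaries fluctuate by about $1/\sqrt m$, and about $n/\sqrt m$ data points lie that close to a boundary. These points carry the information on stability.

## 2 Definitions and notation

Throughout, $\mathcal D$ is a distribution on $\mathbb R^d$ with a continuous density $p$ satisfying $p(x)\le\beta^{-1}e^{-\beta|x|^2}$ for some $\beta>0$. We write $Qg=\int g\,dQ$, and identify a sample with its empirical distribution. The positive constants $C,\kappa,\lambda$, and the threshold implicit in "large $m$", may depend on $\mathcal D$ and on other fixed parameters. They never depend on $m$, or on the integers $r,T$ below.

A *codebook* $c=(c_1,\dots,c_k)\in\mathbb R^{kd}$, $k\ge2$, labels each point by its Voronoi cell $V_j(c)$, with ties going to the smallest index. The loss and its gradient are
$$f_c(x)=\tfrac12\min_j|x-c_j|^2,\qquad \psi_c(x)=\big((c_j-x)\mathbf 1_{V_j(c)}(x)\big)_{j\le k}.$$
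The algorithm $A_k$ returns a global minimizer of $Sf_c$, chosen as a measurable function of the set $S$. Let $\mathcal M_k$ be the set of minimizers of $\mathcal Df_c$. It is nonempty and compact. Each of its elements has distinct centers and cells of positive mass, and each center is the centroid of its cell [8, Sec. 4]. Thus $\mathcal D\psi_c=0$ on $\mathcal M_k$. Likewise, $S\psi_c=0$ for every empirical minimizer $c$.

As in [2][16], $d_{\mathcal D}(b,c)$ is the probability that two independent points from $\mathcal D$ share a cell under exactly one of the codebooks $b,c$. For independent samples $S_1,S_2$ of size $m$, let
$$stab(A_k,\mathcal D,m)=\mathbb E\,d_{\mathcal D}(A_k(S_1),A_k(S_2)).$$

A *block* is a list of $4m$ points. The first $m$ form $S_1$, the next $m$ form $S_2$, and the rest form $m$ test pairs. The estimator $\hat\theta_k$ of [16] is the fraction of test pairs on which $A_k(S_1)$ and $A_k(S_2)$ disagree. We are given one i.i.d. sample of size $n=4mr$, with $r\ge1$. In each of $T$ independent *rounds*, we permute it uniformly and cut it into $r$ blocks. Our estimator $\bar\theta_k$ is the average of $\hat\theta_k$ over the $rT$ blocks. The same blocks serve all values of $k$.

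For $c$ with distinct centers, let $p_j=\mathcal D(V_j(c))$. Let $F_{ij}$ be the intersection of the closures of cells $i$ and $j$, and let $\partial c=\bigcup_{i<j}F_{ij}$. Write $\nu$ for $(d-1)$-dimensional surface measure, which is counting measure if $d=1$. For $u,v\in\mathbb R^{kd}$, define
$$\ell_{ij}(x,u)=\frac{\langle x-c_j,u_j\rangle-\langle x-c_i,u_i\rangle}{|c_i-c_j|},\qquad L_c(u)=2\sum_{i<j}(p_i+p_j)\int_{F_{ij}}|\ell_{ij}(x,u)|\,p\,d\nu,$$
$$\langle H_cu,v\rangle=\sum_jp_j\langle u_j,v_j\rangle-\sum_{i<j}|c_i-c_j|\int_{F_{ij}}\ell_{ij}(x,u)\,\ell_{ij}(x,v)\,p\,d\nu. \tag{1}$$
For $c\in\mathcal M_k$, the matrix $\Sigma_c=\mathcal D[\psi_c\psi_c^\top]$ is block diagonal and positive definite. With $G\sim N(0,2\Sigma_c)$, put
$$\sigma(c)=\mathbb E\,L_c(H_c^{-1}G),\qquad \sigma_k=\inf_{c\in\mathcal M_k}\sigma(c),$$
where $\sigma(c)=\infty$ if $H_c$ is singular. We call $k$ *regular* if the optimum $c$ is unique up to relabeling and $H_c$ is invertible. For regular $k$, the number $\sigma_k$ is the asymptotic instability of [17], adapted to the distance $d_{\mathcal D}$.

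## 3 A swapping framework for repeated splits

Different rounds use the same points, so they are dependent. Our approach is to bound $\sqrt m\,\hat\theta_k$ using terms of two kinds. Terms of the first kind are so rarely large that dependence does not matter. Terms of the second kind are driven by random swaps between $S_1$ and $S_2$, and these are independent across rounds.

We begin with the geometry. The following is a two-point form of calculations in [14][17]. It shows in particular that $H_c$ is the Hessian of the risk.

**Lemma 1.** *Let $c$ have distinct centers, let $b,b'\to c$, and put $u=b'-b$. For $i\ne j$ and continuous $g$ of polynomial growth,*
$$\int_{V_i(b)\cap V_j(b')}g\,d\mathcal D=\int_{F_{ij}}g\,\ell_{ij}(x,u)_+\,p\,d\nu+o(|u|). \tag{2}$$
*Consequently,*
$$\mathcal D(\psi_{b'}-\psi_b)=H_cu+o(|u|),\qquad d_{\mathcal D}(b,b')=L_c(u)+o(|u|). \tag{3}$$
*If $c\in\mathcal M_k$, then $u\mapsto|H_cu|+L_c(u)$ is a norm.*

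*Proof.* It suffices to treat sequences along which $u/|u|$ converges. Write $x=y+se$, where $y$ lies in the bisector of $c_i,c_j$ and $e=(c_j-c_i)/|c_j-c_i|$. The bisector of $b_i,b_j$ is the graph of an affine function $s_b(y)$, whose coefficients are smooth in $b$. Its derivative at $b=c$ in direction $u$ is $-\ell_{ij}(y,u)$. The fiber of $V_i(b)\cap V_j(b')$ over $y$ lies in $[s_{b'}(y),s_b(y)]$. This interval has length $\ell_{ij}(y,u)_++o(|u|)$, and length at most $C|u|(1+|y|)$.

For $\nu$-almost every $y$, no third center is exactly as far from $y$ as $c_i$ is. For such $y$, the fiber is eventually the whole interval (up to endpoints) if $y\in F_{ij}$, and eventually empty otherwise. Continuity, the tail bound on $p$ and dominated convergence give Eq. (2).

On $V_j(b)\cap V_j(b')$ we have $\langle\psi_{b'}-\psi_b,v\rangle=\langle u_j,v_j\rangle$. On $V_i(b)\cap V_j(b')$ it equals $-|c_i-c_j|\ell_{ij}(x,v)+o(1)$, uniformly in $x$. Summing and using $\ell_{ji}=-\ell_{ij}$ gives the first expansion.

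Both points of a pair change label with probability $O(|u|^2)$. If just one does, from $i$ to $j$, the clusterings disagree exactly when the other has label $i$ or $j$. This gives the second expansion. Finally, $L_c(u)=0$ implies $H_cu=(p_ju_j)_j$, which proves the last claim. $\square$

Match the $i$-th point of $S_1$ with the $i$-th point of $S_2$, and call the list of unordered pairs $\{x_i,y_i\}$ the *configuration* of the block. Given the configuration, independent uniform signs $\xi_i$ decide which point of each pair goes to $S_1$. We write $\mathbb E_\xi$ and $\Pr_\xi$ for this conditional law. Let $\Pi$ be the uniform distribution on the $2m$ points $(x_i,y_i),(y_i,x_i)$, and let $W_2$ be the quadratic Wasserstein distance. Its use in the next lemma goes back to [15].

**Lemma 2.** *If $W_2(Q,\mathcal D)\to0$, the optimal codebooks for $Q$ approach $\mathcal M_k$. For fixed $\delta>0$, each of the events $\mathrm{dist}(A_k(S_1),\mathcal M_k)>\delta$ and $W_2(\Pi,\mathcal D\otimes\mathcal D)>\delta$ has probability at most $Ce^{-\kappa m}$.*

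*Proof.* We have $|\sqrt{Qf_c}-\sqrt{\mathcal Df_c}|\le W_2(Q,\mathcal D)$ for all $c$. So optimal codebooks for $Q$ form a minimizing sequence for $\mathcal D$. Pass to a subsequence along which each center converges or escapes to infinity. By Fatou's lemma, the finite limits attain the optimal risk. Hence no center escapes, and the limit lies in $\mathcal M_k$.

Convergence in $W_2$ is equivalent to convergence of the second moment and of the integrals of a countable family of bounded continuous functions. So a $W_2$-ball around $\mathcal D$, or around $\mathcal D\otimes\mathcal D$, contains a neighborhood defined by finitely many of these integrals. Each integrand has a finite exponential moment, and Chernoff's bound finishes the proof. $\square$

Let $U$ be the closed $\rho_0$-neighborhood of $\mathcal M_k$, with $\rho_0>0$ so small that centers remain distinct. Let $\mathrm{gap}_b(x)$ be the difference between the two smallest of the numbers $|x-b_j|^2$. Define
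$$N(b,\delta)=\{x:\mathrm{gap}_b(x)\le C_0\delta(1+|x|)\},\qquad h_{b,\delta}(x)=\delta+C_0(1+|x|)\mathbf 1_{N(b,\delta)}(x).$$
We take $C_0$ so large that, for $b,b'\in U$ with $|b-b'|\le\delta$, labels differ only on $N(b,\delta)$ and $|\psi_b-\psi_{b'}|\le h_{b,\delta}$. Inside the shell $t\le|x|<t+1$, the set $N(b,\delta)$ is covered by $k^2$ slabs of width $C\delta(t+2)$. Summing over shells gives, for every fixed $a$ and all $b\in U$,
$$\int_{N(b,\delta)}e^{a|x|}\,d\mathcal D\le C\delta. \tag{4}$$

The next lemma, an offset bound in the style of [10], produces the exponent $\sqrt m$.

**Lemma 3.** *Fix $\eta\in(0,1]$. Let $Q\le2\mathcal D$ be a probability distribution, let $S\sim Q^m$, and set*
$$Z_\eta(S)=\sqrt m\sup_{b,b'\in U}\big(|(S-Q)(\psi_b-\psi_{b'})|-\eta|b-b'|\big)\ge0.$$
*Then $\mathbb E\exp(\lambda\sqrt m\,Z_\eta(S))\le m^C$ for $m\ge2$, with $\lambda,C$ independent of $Q$.*

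*Proof.* Suppose $|g|\le h_{b,\delta}$, with $\delta\le1+\mathrm{diam}\,U$. For $0<\lambda\le1$, Eq. (4) gives
$$\log Qe^{\lambda(g-Qg)}\le\lambda^2Q[g^2e^{|g|}]\le C_1\lambda^2\delta.$$
Put $\eta'=\eta/(kd)$ and $\lambda=\min\{1,\eta'/C_1\}$. Then $X_g=m((S-Q)g-\eta'\delta)$ satisfies $\mathbb Ee^{\lambda X_g}\le1$.

Take a $1/m$-net of $U$ with at most $Cm^{kd}$ points. For net points $b,b'$, consider $g$ equal to plus or minus a coordinate of $\psi_b-\psi_{b'}$, with $\delta=|b-b'|$. Consider also $g=h_{b,1/m}$, with $\delta=1/m$. Let $X$ be the maximum of zero and all these $X_g$, so that $\mathbb Ee^{\lambda X}\le m^C$.

For net points, $|(S-Q)(\psi_b-\psi_{b'})|\le\eta|b-b'|+kdX/m$. Replacing an arbitrary codebook by its net point $b$ changes the left side by at most $(S+Q)h_{b,1/m}\le(X+C)/m$. Hence $\sqrt m\,Z_\eta\le C(X+1)$, and it remains to decrease $\lambda$. $\square$

We take $Q=\mathcal D$ unless stated otherwise. The swaps act through the process
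$$\Gamma(b)=\sqrt m\,(S_1-S_2)\psi_b=\frac1{\sqrt m}\sum_i\xi_i\big(\psi_b(x_i)-\psi_b(y_i)\big).$$
Write $\omega(c,\rho)=\sup_{|b-c|\le\rho}|\Gamma(b)-\Gamma(c)|$.

**Lemma 4.** *Take any deterministic sequence of configurations with $m\to\infty$ and $W_2(\Pi,\mathcal D\otimes\mathcal D)\to0$. For $c\in\mathcal M_k$, the vector $\Gamma(c)$ converges in law to $N(0,2\Sigma_c)$ and has bounded second moments. Moreover, for $0<\rho\le\rho_0$,*
$$\limsup\mathbb E_\xi\,\omega(c,\rho)\le C\sqrt\rho,\qquad\limsup\mathbb E_\xi\sup_U|\Gamma|\le C,$$
*with $C$ independent of $\rho$ and of the sequence.*

*Proof.* Convergence in $W_2$ makes $|x|^2+|y|^2$ uniformly integrable under $\Pi$, which gives Lindeberg's condition. Since $\psi_c$ is almost everywhere continuous and $\mathcal D\psi_c=0$, the covariance tends to $2\Sigma_c$.

For a VC-subgraph class with envelope $h$, Dudley's inequality and the VC covering bound [19, Cor. 2.2.8 and Thm. 2.6.7] give
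$$\mathbb E_\xi\sup_g\Big|m^{-1/2}\sum_i\xi_ig(x_i)\Big|\le C\Big(m^{-1}\sum_ih(x_i)^2\Big)^{1/2},$$
where $C$ depends only on the VC index. The subgraph of a coordinate of $\psi_b$ is a fixed Boolean combination of boundedly many half-spaces. So these coordinates form a VC-subgraph class, and they still do after subtracting a fixed function. Apply the inequality to the $x_i$ and to the $y_i$, with the envelopes $h_{c,\rho}$ and $C(1+|x|)$. The function $h_{c,\rho}^2$ is upper semicontinuous and of quadratic growth. Hence the limit superior of its average over the $2m$ points is at most $\mathcal Dh_{c,\rho}^2\le C\rho$. $\square$

We can now describe the two kinds of terms. Let $Y$ be a function of a block, defined for every $m$.

- $Y$ is *negligible* if $Y\ge0$ and $\mathbb Ee^{\lambda\sqrt mY}\le m^C$ for some $\lambda,C$ and all large $m$.
- $Y$ is *swap-subgaussian* if it depends only on $(S_1,S_2)$, and $\mathbb E_\xi e^{tY}\le e^{Ct^2}$ for all $t>0$ and all configurations.

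Both properties are preserved by multiplication by a positive constant. By Lemma 3, $Z_\eta(S_2)$ is negligible. So is $\sqrt m\,\mathbf 1_{\mathcal E}$ if $\Pr(\mathcal E)\le Ce^{-\kappa m}$, and so is $\mathbf 1_{\mathcal E}$ if $\Pr(\mathcal E)\le m^Ce^{-\kappa\sqrt m}$.

**Lemma 5.** *Let $Y$ be a finite sum of negligible and swap-subgaussian terms, and let $\bar Y$ be its average over the $rT$ blocks. For fixed $\varepsilon>0$ and large $m$,*
$$\Pr(\bar Y\ge\varepsilon)\le C\exp(-\kappa r\min\{T,\sqrt m\}).$$

*Proof.* By the union bound, it suffices to treat one term. For a negligible term we use Hoeffding's averaging argument [9]. Convexity across rounds and independence within a round give $\mathbb E\exp(\lambda r\sqrt m\,\bar Y)\le m^{Cr}$. The probability is therefore at most $\exp(-r(\lambda\varepsilon\sqrt m-C\log m))$.

For a swap-subgaussian term, condition on the sample and on the configurations of all blocks. The permutations are independent and uniform, so all signs in all blocks are then independent and uniform. Chernoff's bound gives $\exp(-\varepsilon^2rT/4C)$. $\square$

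## 4 Model selection without an error floor

The key technical result is that one sample suffices to estimate stability at its natural scale.

**Theorem 1.** *Fix $k\ge2$ and $s\in\mathbb R$. For large $m$, the following hold for all $r,T\ge1$.*

*(a) If $s<\sigma_k$, then $\Pr(\sqrt m\,\bar\theta_k\le s)\le C\exp(-\kappa r\min\{T,\sqrt m\})$.*

*(b) If $s>\sigma_k$ and $k$ is regular, then $\Pr(\sqrt m\,\bar\theta_k\ge s)\le C\exp(-\kappa r\min\{T,\sqrt m\})$.*

Taking $T=1$ and $r\to\infty$ shows that $\liminf_m\sqrt m\,stab(A_k,\mathcal D,m)\ge\sigma_k$ for every $k$, with convergence to $\sigma_k$ for regular $k$. Part (a) needs no regularity, which matters because wrong models need not be regular. For example, take spherical Gaussians with collinear means in $\mathbb R^3$. Any optimal codebook with a center off the axis has a continuum of optimal rotations.

*Proof of Thm. 1.* Write $\hat c^1,\hat c^2$ for the codebooks of $S_1,S_2$, and $\Delta=d_{\mathcal D}(\hat c^1,\hat c^2)$. Given $S_1,S_2$, the count $m\hat\theta_k$ is binomial with mean $m\Delta$. For $\eta\in(0,1]$, the conditional expectation of $e^{\pm\eta m(\hat\theta_k-\Delta)}$ is thus at most $e^{\eta^2m\Delta}$. It follows that $\sqrt m\,(|\hat\theta_k-\Delta|-\eta\Delta)_+$ is negligible. Since $\eta$ is arbitrary, it suffices by Lemma 5 to prove the theorem with $\Delta$ in place of $\hat\theta_k$.

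Put $v=\sqrt m(\hat c^2-\hat c^1)$. The centroid equations give $\sqrt m\,S_2(\psi_{\hat c^2}-\psi_{\hat c^1})=\Gamma(\hat c^1)$. So whenever both codebooks lie in $U$, under any labeling,
$$\big|\sqrt m\,\mathcal D(\psi_{\hat c^2}-\psi_{\hat c^1})-\Gamma(\hat c^1)\big|\le\eta|v|+Z_\eta(S_2). \tag{5}$$

**Part (b).** Let $c$ be the optimum, and fix $s_1\in(\sigma_k,s)$. For small $\eta$, let $\rho\le\rho_0$ be so small that the errors in Eq. (3) are at most $\eta|u|$ within distance $\rho$ of $c$. Suppose both codebooks can be labeled to lie within $\rho$ of $c$. Then Eq. (5) gives
$$|H_cv-\Gamma(c)|\le2\eta|v|+\omega(c,\rho)+Z_\eta(S_2).$$
Since $H_c$ is invertible, $|v|\le C(|\Gamma(c)|+\omega(c,\rho)+Z_\eta(S_2))$. Therefore $\sqrt m\,\Delta\le Y+CZ_\eta(S_2)$, where
$$Y=L_c(H_c^{-1}\Gamma(c))+C\eta|\Gamma(c)|+C\omega(c,\rho),$$
and $C$ does not depend on $\eta$ or $\rho$.

Choose $\eta$ and then $\rho$ small. By Lemma 4, $\limsup\mathbb E_\xi Y<s_1$ along every sequence considered there. Hence there is $\delta>0$ such that, for large $m$, we have $\mathbb E_\xi Y\le s_1$ on the event $\mathcal G=\{W_2(\Pi,\mathcal D\otimes\mathcal D)\le\delta\}$.

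Flipping $\xi_i$ changes $Y$ by at most $C(1+|x_i|+|y_i|)/\sqrt m$. On $\mathcal G$, the squares of these bounds have a bounded sum. By the bounded differences inequality [12], $(Y-s_1)\mathbf 1_{\mathcal G}$ is swap-subgaussian. Let $\mathcal B$ be the event that $\mathcal G$ fails or that one of the codebooks is farther than $\rho$ from $\mathcal M_k$. In all cases,
$$\sqrt m\,\Delta\le s_1+(Y-s_1)\mathbf 1_{\mathcal G}+CZ_\eta(S_2)+\sqrt m\,\mathbf 1_{\mathcal B}.$$
The last two terms are negligible by Lemmas 2 and 3. Lemma 5 proves (b).

**Part (a).** We may assume $s\ge0$. Fix $s<s_1<s_2<\sigma_k$, and choose $M>s_1$ with $s_2-2s_2^2/M>s_1$. If $c\in\mathcal M_k$ and $H_c$ is invertible, then $\Lambda=L_c(H_c^{-1}G)$ is an integral of absolute values of centered Gaussians. Minkowski's inequality gives $\mathbb E\Lambda^2\le2\sigma(c)^2$. Applying $\min\{z,M\}\ge z-z^2/M$ to $z=s_2\Lambda/\sigma(c)\le\Lambda$, we get
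$$\mathbb E\min\{\Lambda,M\}\ge s_2-2s_2^2/M>s_1. \tag{6}$$

Let $\mathcal E_\delta$ be the event that both codebooks are within $\delta$ of $\mathcal M_k$ and $Z_\delta(S_2)\le\delta$. Call a configuration *$\delta$-good* if $W_2(\Pi,\mathcal D\otimes\mathcal D)\le\delta$ and $\Pr_\xi(\mathcal E_\delta)\ge1-\delta$. We claim that for some $\delta>0$ and all large $m$, every $\delta$-good configuration satisfies
$$\mathbb E_\xi\min\{\sqrt m\,\Delta,M\}\ge s_1. \tag{7}$$

The claim implies (a). Indeed, let $\mathcal G$ now be the event that the configuration is $\delta$-good. Lemmas 2 and 3 and Markov's inequality give $\Pr(\mathcal G^c)\le m^Ce^{-\kappa\sqrt m}$. We have
$$s_1-\sqrt m\,\Delta\le\big(s_1-\min\{\sqrt m\,\Delta,M\}\big)\mathbf 1_{\mathcal G}+s_1\mathbf 1_{\mathcal G^c}.$$
The first term is swap-subgaussian by Eq. (7) and Hoeffding's lemma, and the second is negligible. So Lemma 5 applies.

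Suppose the claim is false. Then there is a sequence of $\delta$-good configurations violating Eq. (7), with $\delta\to0$ and $m\to\infty$. The pooled codebook $\hat c^0=A_k(S_1\cup S_2)$ does not depend on the signs. By Lemma 2, we may assume $\hat c^0\to c\in\mathcal M_k$. Fix $J>0$, label $\hat c^2$ so as to minimize $|v|$, and let
$$\mathcal A=\mathcal E_\delta\cap\{\sqrt m\,\Delta<M\}\cap\{\sup\nolimits_U|\Gamma|\le J\}.$$

*Step 1: $|v|$ is bounded on $\mathcal A$, uniformly along the sequence.* Otherwise, choose sign vectors in $\mathcal A$ along a subsequence so that $|v|\to\infty$, $\hat c^1\to b$ and $\hat c^2\to b'$, with $b,b'\in\mathcal M_k$. Since $\Delta\to0$, we have $d_{\mathcal D}(b,b')=0$. The two partitions thus agree up to null sets, and have the same centroids. By our labeling, $b=b'$. Eqs. (3) and (5) now give $|H_bv|+L_b(v)\le J+M+1+o(|v|)$. This contradicts the last statement of Lemma 1.

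*Step 2: for each $\rho>0$, the probability that $\mathcal A$ holds and $\hat c^1$ is farther than $\rho$ from every relabeling of $c$ tends to zero.* On $\mathcal A$, optimality of the three codebooks gives
$$0\le S_1(f_{\hat c^0}-f_{\hat c^1})\le S_2(f_{\hat c^1}-f_{\hat c^0})\le S_2(f_{\hat c^1}-f_{\hat c^2})\le\frac{|v|^2}{2m}\le\frac Cm. \tag{8}$$
For the fourth inequality, keep the cells of $\hat c^2$ and move their centroids to $\hat c^1$. So $\hat c^0$ and $\hat c^1$ are nearly tied on $S_1$. Distant near-ties are known to be unlikely for i.i.d. samples [5]. We need this given the configuration, and use the antichain argument of Erdős [6].

Let $b\in\mathcal M_k$ not be a relabeling of $c$. The function $f_b-f_c$ has mean zero. It does not vanish identically on the open set $\{p>0\}$. If it did, comparing gradients would show that almost every point has the same nearest center in $b$ as in $c$, and every cell has positive mass. So it takes both signs on that set. By continuity, there are open sets $O,O'$ of positive mass, a closed ball $B$ around $b$, and $\gamma>0$, such that eventually
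$$(f_{b'}-f_{\hat c^0})(x)-(f_{b'}-f_{\hat c^0})(y)\ge\gamma\qquad\text{for all }x\in O,\ y\in O',\ b'\in B.$$

The number $q$ of pairs with one point in $O$ and the other in $O'$ tends to infinity. Fix the signs of all other pairs, and consider
$$\Phi=m\min_{b'\in B}S_1(f_{b'}-f_{\hat c^0}).$$
Swapping one of the $q$ pairs so that its point in $O$ enters $S_1$ raises $\Phi$ by at least $\gamma$. Hence each set $\{t\le\Phi<t+\gamma\}$ is an antichain in the $q$-dimensional cube. By Sperner's theorem, its probability is at most $\binom q{\lfloor q/2\rfloor}2^{-q}\to0$.

If $\mathcal A$ holds and $\hat c^1\in B$, then $\Phi\in[-C,0]$ by Eq. (8). So this event has vanishing probability. The interiors of finitely many such balls cover the elements of $\mathcal M_k$ at distance at least $\rho/2$ from all relabelings of $c$. Since $\hat c^1$ is within $\delta\to0$ of $\mathcal M_k$, Step 2 follows.

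*Step 3.* By Steps 1 and 2, after a common relabeling, both codebooks tend to $c$ in probability on $\mathcal A$. Lemma 4 and Eqs. (3) and (5) then give, on $\mathcal A$,
$$H_cv=\Gamma(c)+o_P(1),\qquad\sqrt m\,\Delta=L_c(v)+o_P(1).$$
If $H_c$ is invertible, then $\sqrt m\,\Delta=L_c(H_c^{-1}\Gamma(c))+o_P(1)$ on $\mathcal A$. If $H_c$ is singular, then $\Pr_\xi(\mathcal A)\to0$, because the limit law of $\Gamma(c)$ gives no mass to the range of $H_c$.

Outside $\mathcal A$ we have $\sqrt m\,\Delta\ge M$, except on an event of probability at most $C/J+o(1)$, where $C$ is the constant of Lemma 4. Let $J\to\infty$. The limit inferior of the left side of Eq. (7) is then at least $\mathbb E\min\{\Lambda,M\}$ in the invertible case, and at least $M$ in the singular case. Both exceed $s_1$, by Eq. (6) and the choice of $M$. This contradiction proves the claim. $\square$

We now come to the main result. Let $\mathcal K$ be a finite set of candidates $k\ge2$. For $k^*\in\mathcal K$, write
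$$P_{\rm err}=\Pr\Big(\bar\theta_{k^*}\ge\min_{k\in\mathcal K\setminus\{k^*\}}\bar\theta_k\Big).$$

**Theorem 2.** *Let $k^*$ be regular, with $\sigma_{k^*}<\sigma_k$ for all other $k\in\mathcal K$. For large $m$ and all $r,T\ge1$:*

*(a) $P_{\rm err}\le C\exp(-\kappa r\min\{T,\sqrt m\})$.*

*Suppose also that $\sigma_{k^*}>0$, that some other $k'\in\mathcal K$ is regular, and that the optima $c,c'$ for $k^*,k'$ satisfy $\int_{\partial c\cap\partial c'}p\,d\nu=0$. Then:*

*(b) $P_{\rm err}\ge\exp(-Cr\min\{T,\sqrt m\})$.*

*(c) There is a distribution $\mathcal D_m$, with a continuous density at most $(1+C/\sqrt m)p$, such that*
$$stab(A_{k'},\mathcal D_m,m)<\tfrac12\,stab(A_{k^*},\mathcal D_m,m).$$
*Consider any procedure on $n$ points that returns a most stable candidate with probability at least $1/2$ under $\mathcal D_m$. Under $\mathcal D$, it fails to return $k^*$ with probability at least $\frac12\exp(-Cn/\sqrt m)$.*

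By Thm. 1, $k^*$ is indeed the most stable candidate under $\mathcal D$ for large $m$. Part (a) allows an arbitrarily small gap between the models. Part (b) shows that its exponent has the right order in every regime of $r$ and $T$. Part (c) shows that the saturation at $T\approx\sqrt m$ is forced by the data, whatever the estimator. The condition on $\partial c\cap\partial c'$ only excludes a shared piece of cluster boundary, and it is needed for just one competitor.

*Proof of Thm. 2.* For (a), apply Thm. 1 with an $s$ strictly between $\sigma_{k^*}$ and all the other $\sigma_k$. For the lower bounds we use Le Cam's two-point method. We empty a thin layer around $\partial c'$ without moving the centroids.

*Step 1: the distribution $\mathcal D_m$.* Let $\tau=t/\sqrt m$, where $t$ is a constant to be chosen. Define
$$\chi_\delta(x)=\min\Big\{1,\Big(2-\frac{\mathrm{gap}_{c'}(x)}{C_0\delta(1+|x|)}\Big)_+\Big\},\qquad\phi=\frac{\psi_{c'}}{1+|\psi_{c'}|}.$$
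The function $\chi_\delta$ is continuous, equals 1 on $N(c',\delta)$, and vanishes outside $N(c',2\delta)$. As $\tau\to0$, the matrix $\mathcal D[(1-\chi_\tau)\psi_{c'}\phi^\top]$ tends to a positive definite matrix. Also $\mathcal D[(1-\chi_\tau)\psi_{c'}]=O(\tau)$, by Eq. (4). So there is a vector $z=O(\tau)$ with
$$\mathcal D\big[(1-\chi_\tau)(1+\langle z,\phi\rangle)\psi_{c'}\big]=0.$$
Let $\mathcal D_m$ have density $wp$, with $w$ proportional to $(1-\chi_\tau)(1+\langle z,\phi\rangle)$. The function $w$ is continuous, since $\phi$ jumps only where $\chi_\tau=1$. For large $m$,
$$\mathcal D_m\psi_{c'}=0,\quad\mathcal D_m(N(c',\tau))=0,\quad0\le w\le1+C\tau,\quad|w-1|\le C\tau+\chi_\tau. \tag{9}$$
Here and in Step 2, $C$ does not depend on $t$. Passing from $\mathcal D^m$ to $\mathcal D_m^m$ multiplies probabilities by at most $e^{Ct\sqrt m}$. So under $\mathcal D_m$, empirical codebooks still lie in any fixed neighborhood of the optimum for $\mathcal D$, except with probability $e^{-\Omega(m)}$.

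*Step 2: $k'$ is very stable under $\mathcal D_m$.* Let $j(x)$ be the label of $x$ under $c'$. For $b=c'+u$, put $g_b(x)=\frac12|x-b_{j(x)}|^2-f_b(x)\ge0$. For $Q=\mathcal D$ and for $Q=\mathcal D_m$, the centroid equations give
$$Q(f_b-f_{c'})=\tfrac12\sum_jQ(V_j(c'))|u_j|^2-Qg_b.$$
By regularity, $\mathcal D(f_b-f_{c'})\ge3\kappa|u|^2$ for small $u$ and some $\kappa\le1$. In particular, $\mathcal Dg_b\le|u|^2/2$. Eq. (9) gives $\mathcal D_mg_b\le(1+C\tau)\mathcal Dg_b$, and the cell masses change by $O(\tau)$. So $\mathcal D_m(f_b-f_{c'})\ge2\kappa|u|^2$ in a fixed ball around $c'$.

Let $S\sim\mathcal D_m^m$, and suppose $A_{k'}(S)=c'+u$ lies in this ball after relabeling. Use $f_{c'+u}-f_{c'}=\int_0^1\langle\psi_{c'+au},u\rangle\,da$ and Lemma 3 with $Q=\mathcal D_m$. We get
$$0\ge S(f_{c'+u}-f_{c'})\ge2\kappa|u|^2-|u|\big(|S\psi_{c'}|+\kappa|u|+Z_\kappa(S)/\sqrt m\big).$$
Thus $\sqrt m\,|u|\le\zeta$, where $\zeta=(\sqrt m\,|S\psi_{c'}|+Z_\kappa(S))/\kappa$ satisfies $\mathbb E\zeta^2\le C$.

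The distance $d_{\mathcal D_m}(c'+u,c')$ is at most $C|u|$ by Eq. (4), and it is zero when $|u|\le\tau$. By the triangle inequality,
$$\sqrt m\,stab(A_{k'},\mathcal D_m,m)\le C\,\mathbb E[\zeta\mathbf 1_{\zeta>t}]+o(1)\le C/t+o(1). \tag{10}$$

*Step 3: the limit law for $k^*$ is unchanged.* Let $m\to\infty$ and $b,b'\to c$, with $u=b'-b$. Put
$$h(x)=|u|+(1+|x|)\,\mathbf 1\{b\text{ and }b'\text{ label }x\text{ differently}\}.$$
For any fixed $\delta>0$, we eventually have $\chi_\tau\le\chi_\delta$. Eqs. (2) and (9) then give
$$\mathcal D\big[|w-1|\,h\big]\le C|u|\Big(\mathcal D\chi_\delta+\int_{\partial c}(1+|x|)^2\chi_\delta\,p\,d\nu+o(1)\Big).$$
As $\delta\downarrow0$, $\chi_\delta$ decreases to the indicator of $\partial c'$, so both integrals tend to zero. Therefore $\mathcal D[|w-1|h]=o(|u|)$. It follows that Eq. (3) holds with $\mathcal D_m$ in place of $\mathcal D$, with the same $H_c$ and $L_c$.

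Now draw a block from $\mathcal D_m$. The centroid equations and Lemma 3 give, for $i=1,2$,
$$H_c(\hat c^i-c)+S_i\psi_c=o_P\big(|\hat c^i-c|+m^{-1/2}\big).$$
Since $\mathcal D_m\psi_c=O(\tau)$, we have $S_i\psi_c=O_P(m^{-1/2})$. Hence $v=H_c^{-1}\Gamma(c)+o_P(1)$. The conditional variance of $\sqrt m\,\hat\theta_{k^*}$ given $S_1,S_2$ is at most $d_{\mathcal D_m}(\hat c^1,\hat c^2)=o_P(1)$. So
$$\sqrt m\,\hat\theta_{k^*}=L_c(H_c^{-1}\Gamma(c))+o_P(1). \tag{11}$$
By Lindeberg's theorem, this converges in law to $\Lambda=L_c(H_c^{-1}G)$, whatever the value of $t$.

*Step 4: the bound $\exp(-Cr\sqrt m)$, and part (c).* Since $\sigma_{k^*}>0$, the seminorm $L_c$ is nonzero, and $\Lambda>0$ almost surely. Choose $s>0$ with $\Pr(\Lambda\le2s)<1/10$. Then choose $t$ so that the right side of Eq. (10) is at most $s/5$ for large $m$. By Step 3, $\sqrt m\,stab(A_{k^*},\mathcal D_m,m)\ge9s/5$ for large $m$. This proves the inequality in (c).

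By Eq. (9), any event determined by $n$ points and independent randomness satisfies
$$\Pr\nolimits_{\mathcal D}(\cdot)\ge e^{-Cn/\sqrt m}\Pr\nolimits_{\mathcal D_m}(\cdot). \tag{12}$$
Applying this to the event that the procedure does not return $k^*$ completes (c).

Under $\mathcal D_m$, the expected fraction of blocks with $\sqrt m\,\hat\theta_{k^*}\le2s$ is at most $1/10$. By Markov's inequality, $\sqrt m\,\bar\theta_{k^*}>s$ with probability at least $4/5$. Similarly, $\sqrt m\,\bar\theta_{k'}<s$ with probability at least $4/5$. Eq. (12) gives $P_{\rm err}\ge\exp(-Cr\sqrt m)$ for all $r,T$.

*Step 5: the bound $\exp(-CrT)$.* Under $\mathcal D$, the derivation of Eq. (11) applies to both $k^*$ and $k'$. So $\sqrt m(\hat\theta_{k^*},\hat\theta_{k'})$ converges in law to $(L_c(H_c^{-1}G),L_{c'}(H_{c'}^{-1}G'))$. Here $(G,G')$ is a centered Gaussian vector with twice the covariance of $(\psi_c,\psi_{c'})$. Its support is the orthogonal complement of the set of $(u,u')$ for which $\langle u,\psi_c\rangle+\langle u',\psi_{c'}\rangle=0$ holds $\mathcal D$-almost everywhere.

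Take such a pair $(u,u')$. At $p\,d\nu$-almost every point of a face $F_{ij}$ of $c$, the second summand is continuous, while the first jumps by $\pm|c_i-c_j|\ell_{ij}(x,u)$. Hence $L_c(u)=0$.

Now choose $g\ne0$ orthogonal to the kernel of $L_c$. Then $(g,0)$ is in the support of $(G,G')$. Moreover $L_c(H_c^{-1}g)>0$, because $\langle H_c^{-1}g,g\rangle>0$. The open set where the first limit exceeds the second therefore has positive probability. So $\Pr(\hat\theta_{k^*}>\hat\theta_{k'})\ge q_0$ for some $q_0>0$ and all large $m$.

The $r$ blocks of one round are independent, so they all have the wrong order with probability at least $q_0^r$. Rounds are i.i.d. given the sample, and Jensen's inequality gives $P_{\rm err}\ge q_0^{rT}$. Together with Step 4, this proves (b). $\square$

## 5 Well-separated Gaussian mixtures

We now verify the hypotheses for a family that contains the setting of [16]. Fix $K\ge2$ distinct points $a_j\in\mathbb R^d$ and positive weights $w_j$ summing to one. Let
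$$\mathcal D=\sum_jw_jN(\mu a_j,I),\qquad\alpha=\sum_jw_j\delta_{a_j}.$$
The *margin* of a codebook is the least distance from a point $a_j$ to its boundary. For $2\le k\le K$, let $\gamma_k$ be the largest margin of an optimal $k$-codebook for $\alpha$. Thus $\gamma_K=\frac12\min_{i\ne j}|a_i-a_j|$. For $k>K$, set $\gamma_k=0$. The next lemma quantifies the principle that instability reflects the density on cluster boundaries [1][16][17].

**Lemma 6.** *As $\mu\to\infty$, every fixed $k\ge2$ with $k\ne K$ satisfies $\sigma_k\ge\exp(-(\gamma_k^2+o(1))\mu^2/2)$. For large $\mu$, the model $K$ is regular, and $0<\sigma_K\le\exp(-(\gamma_K^2-o(1))\mu^2/2)$.*

*Proof.* Asymptotic notation in this proof refers to $\mu\to\infty$. Let $c\in\mathcal M_k$ and $p_{\min}=\min_jp_j$. One-dimensional projections of $\mathcal D$ have density at most 1, so $\Sigma_c\succeq(p_{\min}^3/12)I$. If $H_c$ is invertible, then $0\prec H_c\preceq I$ by optimality and Eq. (1). So $H_c^{-1}\Sigma_cH_c^{-1}$ obeys the same lower bound. The functional $\ell_{ij}(x,\cdot)$ has norm at least $1/\sqrt2$. Hence, in all cases,
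$$\sigma(c)\ge\tfrac12\,p_{\min}^{5/2}\int_{\partial c}p\,d\nu. \tag{13}$$
We also use the Gaussian isoperimetric inequality [4] in the following form: a convex polyhedron of standard Gaussian measure $q$ has Gaussian surface area at least $\sqrt{2/\pi}\min\{q,1-q\}$.

The optimal risk is at most $d/2$ when $k\ge K$. In that case, for each component pick a cell holding at least $1/k$ of it, and call its center an *anchor*. By the risk bound, the anchor is within $O(1)$ of the component's mean.

Suppose $k>K$. Deleting a center $c_i$ that is not an anchor raises the risk by $O(\sqrt{p_i})$. To see this, send each of its points to the anchor of the component that generated it, and apply Cauchy–Schwarz. Among $k$ points spaced 6 apart on a line starting at $\mu a_1$, one is at distance at least 3 from all remaining centers. Inserting a center there lowers the loss on the surrounding unit ball by at least $3/2$, and so lowers the risk by $\Omega(1)$. Optimality therefore forces $p_{\min}=\Omega(1)$. By pigeonhole, two cells each hold an $\Omega(1)$ share of the same component. Isoperimetry and Eq. (13) give $\sigma_k=\Omega(1)$.

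Suppose $k<K$. The distribution rescaled by $1/\mu$ tends to $\alpha$ in $W_2$. As in Lemma 2, $c/\mu$ approaches the finite set of optimal codebooks for $\alpha$. Each of these has an atom in every cell and none on its boundary [8, Sec. 4]. So $p_{\min}=\Omega(1)$. Moreover, some mean lies in a cell that holds $1-o(1)$ of its component, and whose complement contains a half-space at distance at most $(\gamma_k+o(1))\mu$ from that mean. Isoperimetry and Eq. (13) again give the claim.

Suppose $k=K$. For large $\mu$, the anchors are distinct. So after relabeling, every optimum lies in a convex set $\{b:\max_j|b_j-\mu a_j|\le C\}$, with $C$ independent of $\mu$. On this set, the boundary stays at distance at least $\gamma_K\mu-O(1)$ from every mean. Consequently,
$$\int_{\partial b}(1+|x|)^2p\,d\nu\le\exp(-(\gamma_K^2-o(1))\mu^2/2),\qquad H_b=\mathrm{diag}(w_jI)+o(1).$$
The risk is thus strictly convex on this set, and $K$ is regular. Since $\mathrm{tr}\,\Sigma_c\le d$, the upper bound on $\sigma_K$ follows. Positivity follows from Eq. (13). $\square$

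**Theorem 3.** *Let $k^*=K$ and $\mathcal K=\{2,\dots,k_{\max}\}$, for any fixed $k_{\max}>K$. Suppose $\gamma_k<\gamma_K$ for $2\le k<K$. Then for every sufficiently large $\mu$, all large $m$ and all $r,T\ge1$,*
$$P_{\rm err}\le C\exp(-\kappa r\min\{T,\sqrt m\}).$$
*This applies to the mixture $\frac23N(-\mu,1)+\frac16N(0,1)+\frac16N(\mu,1)$ of [16], for which parts (b) and (c) of Thm. 2 also hold. In particular, for that mixture, one sample of size $4m$ and $T\ge\sqrt m$ rounds give*
$$\Pr\Big(\bar\theta_3\ge\min_{k\in\mathcal K\setminus\{3\}}\bar\theta_k\Big)=\exp(-\Theta(\sqrt m)).$$

*Proof.* Lemma 6 gives $\sigma_K<\sigma_k$ for all other candidates when $\mu$ is large, so Thm. 2(a) applies.

For the three Gaussians, the atoms are $-1,0,1$ and $\gamma_3=1/2$. Merging the last two atoms costs $1/12$ in mean squared distance, while merging the first two costs $2/15$. The optimal 2-codebook for $\alpha$ is therefore $(-1,1/2)$, and $\gamma_2=1/4<\gamma_3$.

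For large $\mu$, every optimal 2-codebook for $\mathcal D$ lies, after relabeling, in the convex set $\{b:|b/\mu-(-1,1/2)|\le1/100\}$. On this set, the boundary point is at distance at least $\mu/5$ from every mean, so $H_b=\mathrm{diag}(2/3,1/3)+o(1)$. Hence $k'=2$ is regular. Its boundary point is near $-\mu/4$, whereas those for $k^*=3$ are near $\pm\mu/2$. All hypotheses of Thm. 2 therefore hold. $\square$

## 6 Conclusions

The error floor in earlier guarantees for cluster stability comes from using a single split. Averaging over splits of the same data removes it. The error exponent grows linearly in the number of rounds until about $\sqrt m$ rounds, where it reaches the order $n/\sqrt m$ that no procedure can exceed.

As in [16][17], we have assumed that $k$-means is optimized globally. The constants and the threshold on $m$ depend on the distribution and on the candidates, so the exponent is determined only up to a constant factor. Our guarantee also compares competitors through the local quantities $\sigma_k$. It does not cover a competitor that is less stable than $k^*$ only because it jumps between several optima. Finding the rate in that case, and the sharp constant in the exponent, are natural next steps.
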